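# The Limits of Stable Pooling for Multiple Spare Part Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlicher, Slikker and van Jaarsveld proved that the cost of an optimally rationed pool of one spare part type can be shared so that no coalition wants to leave. They asked what happens when several types are pooled. We answer this question for failures that need a kit of parts and cause one downtime cost unless the pool supplies the whole kit. A family of kits guarantees a non-empty core if and only if its multi-part kits are pairwise disjoint. If a type may lie in $\Delta$ multi-part kits, the share of the cost that stable charges can cover may be arbitrarily close to $1/\Delta$, even with equal downtime costs and no holding costs. This is tight when holding costs are zero or surplus parts can be returned: a share $1/\Delta$ can then always be covered.

## 1 Introduction

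Departments of Defense (DoDs) that operate the same weapon system can save money by pooling spare parts. Such a pool lasts only if no group of members is charged more than it would pay on its own. Schlicher, Slikker and van Jaarsveld (2018), extending Schlicher et al. (2020), showed that such charges can cover the entire cost under *threshold pooling*, in which a central authority accepts or rejects demands optimally. In other words, the associated cooperative game has a non-empty *core*. If all demands are accepted, differences in downtime costs can make the core empty.

Their theorem concerns a single part type. Fixing an aircraft often takes several parts, and the aircraft is grounded once however many of them are missing. Adding up single-type games therefore overstates downtime, and Schlicher et al. (2018) leave the case of several types open.

In this paper, we determine how far their theorem extends in this direction. Every type has its own storage and repair capacity. The types interact only because a failure needs a *kit* of parts. The *degree* $\Delta$ is the largest number of multi-part kits that contain the same type. We prove three results.

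1. For every $\Delta\ge2$, there are pools in which the share of the cost that stable charges can cover is arbitrarily close to $1/\Delta$. These pools are optimally controlled, have equal downtime costs and have no holding costs. With kits of at most $k$ parts, the share can be $O(\ln\ln k/\ln k)$.
2. If holding costs are zero or surplus parts can be returned, stable charges can always cover a share $\max\{1/\Delta,\,1/(4\ln(k+1))\}$. Under this assumption, the first result is exact in $\Delta$ and tight in $k$ up to a factor of order $\ln\ln k$.
3. A family of kits guarantees a non-empty core for all parameter values if and only if its multi-part kits are pairwise disjoint. This holds with or without returns. So two types can always be pooled stably, and three types sometimes cannot.

Schlicher et al. (2018) suggest that a third party could subsidize a pool whose core is empty. By the first result, that party may have to pay almost the whole bill.

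For our guarantees, we borrow from Schlicher et al. (2018, 2020) the idea of running the coalitions of a balanced collection on common failure and repair events. They merge these coalitions by analyzing a one-dimensional value function. We instead round the weighted sum of the coalitions' stocks along each sample path. This also gives a short proof of their theorem.

Our work belongs to the literature on spare parts pooling games, which also includes the full-pooling games of Karsten et al. (2012). We know of no earlier result on the core of a dynamic pool in which one failure needs several types. Each coalition in our game runs an assemble-to-order system with lost sales (Song et al., 1999). Benjaafar and ElHafsi (2006) and Nadar et al. (2014) describe optimal policies for systems with one multi-part kit, and DeValve et al. (2020) use linear programming rounding for a one-period model.

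Our bounds resemble those for set cover, and we use three ideas from that area: rounding at a threshold (Hochbaum, 1982), randomized rounding with alterations (Srinivasan, 2001), and complete hypergraphs as extremal instances. See Deng et al. (1999) for the link between covering problems and cores, and Ma (2022) for similar factors in order fulfillment. These results do not apply directly here. Our rounding must respect the stock limits at every moment. Our examples must defeat a grand coalition that pools its repair capacity and can alternate between kits over time.

Section 2 contains preliminaries and Section 3 defines the game. Section 4 proves the first two results, Section 5 proves the third, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Markov decision processes

All control problems below have finitely many states and actions and are driven by independent Poisson processes. Observed at event times, they are finite Markov decision processes. A *policy* chooses an initial state and then takes decisions based on the history, possibly at random. Its cost is the limit superior, as $T\to\infty$, of the expected cost on $[0,T]$ divided by $T$.

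We use one standard fact: a finite Markov decision process has a stationary policy with minimal average cost (Puterman, 1994, Chapter 9). Since the initial state is ours to choose, we may start this policy in steady state.

### 2.2 Cooperative games and balancedness

A *game* $(N,c)$ assigns a cost $c(S)\ge0$ to each coalition $S\subseteq N$, with $c(\emptyset)=0$. A vector of charges $u\in\mathbb R^N$ is *stable* if $\sum_{i\in S}u_i\le c(S)$ for all $S$. The *core* consists of the stable vectors with total $c(N)$.

Weights $\kappa_S\ge0$ on the non-empty coalitions form a *balanced map* if $\sum_{S\ni i}\kappa_S=1$ for every $i\in N$. By linear programming duality (Bondareva, 1963; Shapley, 1967),

$$
\sigma:=\max_{u\text{ stable}}\ \sum_{i\in N}u_i=\min_{\kappa\text{ balanced}}\ \sum_S\kappa_S\,c(S). \tag{1}
$$

We call $\rho=\sigma/c(N)$ the *recoverable share*, with $\rho=1$ if $c(N)=0$. The core is non-empty exactly when $\rho=1$.

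The remainder $(1-\rho)c(N)$ is the least subsidy that stabilizes the grand coalition, also called the cost of stability (Bachrach et al., 2009). The *weak $\varepsilon$-core* of Shapley and Shubik (1966) consists of the vectors with total $c(N)$ that charge each $S$ at most $c(S)+|S|\varepsilon$. It is non-empty exactly when $|N|\varepsilon\ge(1-\rho)c(N)$.

## 3 Kit pooling situations and the associated game

### 3.1 Kit pooling situations

There is a finite set $N$ of DoDs, a finite set $P$ of part types, and a family $\mathcal K$ of non-empty subsets of $P$, called *kits*. A kit is *multi-part* if it has at least two types. The *degree* of $\mathcal K$ is the largest number of multi-part kits with a common type.

DoD $i$ has the following non-negative parameters.

- Failures that need kit $K$ occur at rate $\lambda_{iK}$ and have downtime cost $d_{iK}$.
- Repair opportunities for type $p$ occur at rate $\mu_{ip}$.
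- It has an integer number $C_{ip}$ of storage slots for type $p$. An occupied slot costs $h_{ip}$ per time unit.

All failures and repair opportunities form independent Poisson processes.

A coalition $S$ holds a stock $x_p\in\{0,\dots,C_{Sp}\}$ of each type, where $C_{Sp}=\sum_{i\in S}C_{ip}$. When a member has a failure, the authority either *accepts* it and issues one unit of every type in the kit, or *rejects* it and pays the downtime cost. Acceptance requires all types in the kit to be in stock. At a member's repair opportunity for type $p$, the authority may add one unit if there is room.

Parts enter the cheapest free slot and leave the most expensive occupied slot. The holding cost rate for type $p$ is thus $H^S_p(x_p)$, where for real $y\in[0,C_{Sp}]$,

$$
H^S_p(y)=\min\Big\{\sum_{i\in S}h_{ip}z_i:\ \sum_{i\in S}z_i=y,\ 0\le z_i\le C_{ip}\Big\}.
$$

This function is non-negative, non-decreasing and linear between consecutive integers.

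Finally, a situation specifies whether *returns* are allowed. If so, the authority may hand any parts in stock back to the manufacturer after any event, at no cost.

**Definition 1.** *Surplus is free* if returns are allowed or all holding costs are zero.

### 3.2 The kit pooling game

The *kit pooling game* assigns to each coalition $S$ its minimal long-run average cost $c(S)$. With one type and no returns, this is the threshold pooling game of Schlicher et al. (2018), in their one-dimensional formulation.

**Example 1.** The family $\{\{1\},\{2\},\{1,2\}\}$ has degree one. The families $\{\{1,2\},\{2,3\}\}$ and $\{\{1,2\},\{1,2,3\}\}$ have degree two. △

**Example 2.** Suppose a coalition faces one kit of $k$ types, with failure rate $\lambda$ and downtime cost 1. Each type has one slot, repair rate 1 and no holding cost. The coalition accepts and repairs whenever it can.

After an acceptance, restocking the kit takes the maximum of $k$ standard exponential times, which has mean $\sum_{l\le k}1/l\le1+\ln k$. Acceptances occur at rate at most $\lambda$, and rejections occur only during restocking. The cost is therefore at most $\lambda^2(1+\ln k)$. Charging downtime separately for each type would give $k\lambda^2/(1+\lambda)$. △

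## 4 The recoverable share of kit pooling games

We proceed in two steps. We first construct situations with a small recoverable share. We then prove guarantees for all situations in which surplus is free.

### 4.1 Step 1: Pools that need a large subsidy

In the following situation, any $\Delta$ kits have many types in common, and only $\Delta-1$ units of each type can be stored.

**Definition 2.** Let $n>\Delta\ge2$ and $m=\lceil3(\Delta+1)\ln n\rceil$. Let $Q$ range over the subsets of $\{1,\dots,n\}$ of size $\Delta$. Situation $\theta(n,\Delta)$ is as follows.

- For each $Q$ there are $m$ types $(Q,1),\dots,(Q,m)$, called the *$Q$-types*.
- For $j=1,\dots,n$, kit $K_j$ consists of all $Q$-types with $j\in Q$.
- For $j=1,\dots,n$, a DoD called *operator* $j$ has failures with kit $K_j$, at rate $n^{-1/2}$ and with downtime cost 1.
- For each $Q$ and $\ell=1,\dots,\Delta-1$, a DoD called *supplier* $(Q,\ell)$ has one slot and repair rate 1 for each $Q$-type.

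All other rates and capacities, and all holding costs, are zero.

This situation has degree $\Delta$, and every kit has size $k_0=m\binom{n-1}{\Delta-1}$. Failures occur at total rate $\sqrt n$. For large $n$, the grand coalition must reject almost all of them.

**Lemma 1.** In $\theta(n,\Delta)$, with or without returns, $c(N)\ge\sqrt n-(\Delta-1)^2-1$.

In contrast, a suitable balanced collection of coalitions rejects only about a share $1/\Delta$.

**Lemma 2.** In $\theta(n,\Delta)$, with or without returns, $\sigma\le\sqrt n/\Delta+1+\ln k_0$.

**Theorem 1.** The following hold with or without returns, for situations with unit downtime costs and zero holding costs.

(i) For every $\Delta\ge2$ and $\eta>0$, some situation of degree $\Delta$ has $\rho\le1/\Delta+\eta$.

(ii) As $k\to\infty$, some situation with kits of size at most $k$ has $\rho\le(6+o(1))\ln\ln k/\ln k$.

*Proof.* By Lemmas 1 and 2, whenever the denominator is positive,

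$$
\rho\le\frac{\sqrt n/\Delta+1+\ln k_0}{\sqrt n-(\Delta-1)^2-1}. \tag{2}
$$

For fixed $\Delta$ we have $\ln k_0=O(\ln n)$, so the right side tends to $1/\Delta$ as $n\to\infty$. This proves (i).

For (ii), take $\Delta=\lfloor\ln k/(6\ln\ln k)\rfloor$ and $n=\Delta^6$. For large $k$ we have $m\le n$, so

$$
\ln k_0\le\Delta\ln n=6\Delta\ln\Delta\le\ln k.
$$

The right side of (2) is then at most

$$
\frac{\Delta^2+1+6\Delta\ln\Delta}{\Delta^3-(\Delta-1)^2-1}=\frac{1+o(1)}{\Delta}.\qquad\square
$$

### 4.2 Step 2: Rounding a balanced collection

Fix any situation and a balanced map $\kappa$. Let each coalition $S$ run an optimal stationary policy in steady state, with stock $x^S$. All coalitions that contain DoD $i$ use the same realization of the failures and repair opportunities of $i$. The grand coalition observes all events, so it can simulate these systems.

Define the *fractional stock* $y=\sum_S\kappa_Sx^S$. For a failure of DoD $i$, define its *rejection share*

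$$
r=\sum_{S\ni i}\kappa_S\,\mathbf 1\{S\text{ rejects the failure}\}\in[0,1].
$$

We treat returns as separate moves that follow an event.

**Lemma 3.** At all times, $0\le y_p\le C_{Np}$ and $H^N_p(y_p)\le\sum_S\kappa_SH^S_p(x^S_p)$. The fractional stock changes only in the following ways.

- A failure with kit $K$ lowers $y_p$ by exactly $1-r$ for each $p\in K$.
- A repair opportunity for $p$ raises $y_p$ by an amount in $[0,1]$.
- Returns lower $y$.

If the grand coalition accepts a failure, it uses $r$ more units of each type in the kit than the fractional system does. We record this excess as a *debt*. Because actual stocks are integers, a debt below one causes no shortage.

Let $\mathcal F$ be the $\sigma$-field generated by all the Poisson processes and the coalitions' initial stocks. It determines $y$ and all rejection shares.

**Definition 3.** Let $\alpha\ge1$. An *$\alpha$-scheme* is a randomized rule that, without using future events, accepts or rejects each multi-part failure and maintains a debt $e_p\in[0,1)$ for each type. It must satisfy two conditions.

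(a) Debt $e_p$ changes only at multi-part failures whose kit contains $p$. Acceptance raises it by exactly $r$. After rejection, it is at least its old value minus $(1-r)$.

(b) Given $\mathcal F$, each $e_p$ has at all times a density bounded by $\alpha$, and each multi-part failure is rejected with probability at most $\alpha r$.

Given a scheme, the grand coalition aims to hold $\lceil y_p-e_p\rceil$ units of type $p$.

**Lemma 4.** If an $\alpha$-scheme exists and surplus is free, then $c(N)\le\alpha\sum_S\kappa_Sc(S)$. The same holds without free surplus if every rejection by the scheme lowers the debts of all types in the kit by exactly $1-r$.

We construct two schemes. The first limits the debt caused by each kit to $1/\Delta$. The second clears the debts of all types in a kit at common random moments.

**Lemma 5.** If the degree is at most $\Delta$, where $\Delta\ge1$, then a $\Delta$-scheme exists. For $\Delta=1$, it has the additional property in Lemma 4.

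**Lemma 6.** If all kits have at most $k$ types, then a $4\ln(k+1)$-scheme exists.

**Theorem 2.** Consider a situation of degree at most $\Delta$, where $\Delta\ge1$, with kits of size at most $k$.

(i) If surplus is free, then $\rho\ge\max\{1/\Delta,\ 1/(4\ln(k+1))\}$.

(ii) If $\Delta=1$, then the core is non-empty, whether or not surplus is free.

*Proof.* Let $\kappa$ attain the minimum in (1). If surplus is free, Lemmas 4–6 give $c(N)\le\Delta\sigma$ and $c(N)\le4\ln(k+1)\,\sigma$. If $\Delta=1$, Lemma 5 and the second part of Lemma 4 give $c(N)\le\sigma$ without that assumption. □

Theorems 1 and 2 together determine the worst-case subsidy.

**Corollary 1.** Let $\Delta\ge1$. Among situations of degree at most $\Delta$ in which surplus is free, the infimum of $\rho$ is exactly $1/\Delta$. In each such situation, the weak $\varepsilon$-core is non-empty for $\varepsilon=(1-1/\Delta)\,c(N)/|N|$, and the factor $1-1/\Delta$ cannot be lowered.

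## 5 Core non-emptiness for a given family of kits

The situations in Section 4.1 use many large kits. We now show that any two overlapping multi-part kits can make the core empty.

Let $K$ and $L$ be distinct multi-part kits that intersect, named so that $L\not\subseteq K$. Choose types

$$
a\in L\setminus K,\qquad q\in K\cap L,\qquad b\in K\setminus\{q\}.
$$

Type $b$ may or may not belong to $L$. We call the other types in $K\cup L$ *auxiliary*.

**Definition 4.** For $0<\delta<1$, situation $\theta_\delta$ has nine DoDs.

| DoD | Failures | Repair rate | Slots for $a$ and $q$ |
|---|---|---|---|
| 1, 2 (each) | none | 1 for $b$ | one for $q$ |
| 3 | none | 14 for $b$ | none |
| 4, …, 8 (each) | kit $K$, rate 6, downtime cost 1 | 6 for $q$ | none |
| 9 | kit $L$, rate $\delta^2$, downtime cost $15/\delta^2$ | $\delta$ for $a$ | one for $a$, holding cost 14 |

In addition, every DoD has 100 slots for $b$. It also has one slot and repair rate $1/\delta$ for each auxiliary type. All other parameters are zero.

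We work with the savings relative to rejecting all failures,

$$
v(S)=\sum_{i\in S}\sum_{M\in\mathcal K}\lambda_{iM}d_{iM}-c(S).
$$

Informally, the grand coalition has two options. It can use both $q$-slots for kit $K$ and save about 16. Or it can stock $a$ and reserve a unit of $q$ for kit $L$, which saves about 15 on $K$ and $15-14=1$ on $L$. Type $a$ is repaired too slowly for alternating between these options to help.

**Lemma 7.** In $\theta_\delta$, with or without returns, $v(N)\le16+1800\delta$.

When one DoD leaves, the others can pick the option that misses it least.

**Lemma 8.** In $\theta_\delta$, with or without returns, $\liminf_{\delta\to0}\sum_{i=1}^9v(N\setminus\{i\})\ge128.1$.

**Theorem 3.** Fix a family $\mathcal K$, and fix whether returns are allowed. All kit pooling games with family $\mathcal K$ have a non-empty core if and only if the multi-part kits of $\mathcal K$ are pairwise disjoint.

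*Proof.* If these kits are disjoint, Theorem 2(ii) applies. Otherwise, consider $\theta_\delta$ and the balanced map with weight $1/8$ on each coalition $N\setminus\{i\}$. Since $128.1/8>16$, Lemmas 7 and 8 give $\sum_S\kappa_Sv(S)>v(N)$ for small $\delta$. The function $v+c$ is additive, so $\sum_S\kappa_Sc(S)<c(N)$. By (1), the core is empty. □

**Corollary 2.** Kit pooling games with at most two part types have a non-empty core. With three types, the core can be empty.

## 6 Concluding remarks

Optimal rationing guarantees a stable pool exactly when no type belongs to two multi-part kits. Once kits overlap, a sponsor may have to pay a share of the cost arbitrarily close to $1-1/\Delta$. When surplus is free, that share always suffices.

Three questions remain open. First, our guarantees for $\Delta\ge2$ assume free surplus, because extra rejections can leave costly stock behind. We do not know whether they hold with positive holding costs and no returns. Second, the bounds in terms of kit size differ by a factor of order $\ln\ln k$. Third, the examples that approach $1/\Delta$ have many DoDs and large kits, so the exact worst case for small kits, such as pairs, is still unknown.

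## Appendix

### Proof of Lemma 1

Put $R=\Delta-1$. In the grand coalition, each type has $R$ slots and total repair rate $R$.

Call a failure at time $t$ *lucky* if, for some $Q$, every $Q$-type has a repair opportunity in $(t,t+1/R)$. This property does not depend on the policy. Repair opportunities are independent of failures, so a failure is lucky with probability at most

$$
\binom n\Delta(1-e^{-1})^m\le n^\Delta e^{-m/3}\le\frac1n.
$$

We claim that, under any policy, a half-open interval of length $1/R$ contains at most $R$ failures that are accepted and not lucky.

Suppose it contains $R+1=\Delta$ such failures, the first at time $t$. Their operators all lie in some set $Q$ of size $\Delta$, so each of these failures takes one unit of every $Q$-type. Just before $t$, at most $R$ units of each $Q$-type were in stock. Hence every $Q$-type had a repair opportunity in $(t,t+1/R)$. The first failure is therefore lucky, a contradiction.

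The expected number of accepted failures on $[0,T]$ is thus at most $R(RT+1)+\sqrt n\,T/n$. The expected number of failures is $\sqrt n\,T$, and each rejection costs 1. Dividing by $T$ and letting $T\to\infty$ gives $c(N)\ge\sqrt n-R^2-1$. □

### Proof of Lemma 2

For each operator $j$ and each $\ell\in\{1,\dots,\Delta-1\}$, let

$$
S_{j\ell}=\{j\}\cup\{\text{supplier }(Q,\ell):j\in Q\}.
$$

Give weight $1/\Delta$ to each $S_{j\ell}$ and to each singleton $\{j\}$. Operator $j$ lies in $(\Delta-1)+1$ of these coalitions. Supplier $(Q,\ell)$ lies in $|Q|=\Delta$ of them. So the weights form a balanced map.

We have $c(\{j\})=n^{-1/2}$. Coalition $S_{j\ell}$ has one slot and repair rate 1 for each type in $K_j$, so Example 2 gives $c(S_{j\ell})\le(1+\ln k_0)/n$. By (1),

$$
\sigma\le\frac n\Delta\Big(n^{-1/2}+(\Delta-1)\frac{1+\ln k_0}{n}\Big)\le\frac{\sqrt n}{\Delta}+1+\ln k_0.\qquad\square
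$$

### Proof of Lemma 3

Let $(z^S_i)_{i\in S}$ attain the minimum that defines $H^S_p(x^S_p)$, and put $z_i=\sum_{S\ni i}\kappa_Sz^S_i$. Because $\kappa$ is balanced, $0\le z_i\le C_{ip}$. Moreover,

$$
\sum_{i\in N}z_i=y_p,\qquad\sum_{i\in N}h_{ip}z_i=\sum_S\kappa_SH^S_p(x^S_p).
$$

This proves the two inequalities.

An event of DoD $i$ affects only the coalitions that contain $i$, and these have total weight one. At a failure, those that accept have weight $1-r$, and each removes one unit of every type in the kit. At a repair opportunity, each adds at most one unit. Returns only remove units. □

### Proof of Lemma 4

Put $X_p=\lceil y_p-e_p\rceil$. Since $-1<y_p-e_p\le C_{Np}$, we have $X_p\in\{0,\dots,C_{Np}\}$ at all times.

*Feasibility.* Suppose first that returns are allowed. The grand coalition can then hold exactly the stock $X$, as follows.

- When the scheme accepts a multi-part failure, $y_p-e_p$ falls by $(1-r)+r=1$ for each $p$ in the kit. So $X_p$ falls by exactly one. In particular, the kit was in stock, and the authority issues it.
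- When the scheme rejects a multi-part failure, $y_p-e_p$ does not rise, by (a). The authority rejects and returns any excess.
- At a failure with kit $\{p\}$, $X_p$ falls by zero or one. The authority accepts exactly when it falls.
- At a repair opportunity for $p$, $X_p$ rises by zero or one. The authority adds a unit exactly when it rises.
- When coalitions return parts, $X$ does not rise, and the authority returns any excess.

*Downtime costs.* Condition on $\mathcal F$. A multi-part failure is rejected with probability at most $\alpha r$, by (b).

A failure with kit $\{p\}$ is rejected exactly when, just before it,

$$
\lceil y_p-e_p\rceil-(y_p-e_p)<r.
$$

The left side equals $(e_p-y_p)\bmod1$. The values $e_p\in[0,1)$ that satisfy the inequality therefore have measure $r$. By (b), this failure is also rejected with probability at most $\alpha r$.

For a failure of DoD $i$ with kit $K$, the $\kappa$-weighted downtime cost of the coalitions is $rd_{iK}$. The grand coalition pays at most $\alpha$ times this amount in expectation.

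*Holding costs.* Write $y_p=j+f$, with $j$ an integer and $0\le f<1$. If $f=0$, then $X_p=y_p$. Otherwise, $X_p=j+1$ when $e_p<f$, and $X_p=j$ when $e_p\ge f$. By (b),

$$
\mathbb E\big[H^N_p(X_p)\mid\mathcal F\big]\le H^N_p(j)+\alpha f\big(H^N_p(j+1)-H^N_p(j)\big)\le\alpha H^N_p(y_p).
$$

In both cases, Lemma 3 bounds the expected holding cost rate by $\alpha\sum_S\kappa_SH^S_p(x^S_p)$.

The total expected cost on $[0,T]$ is thus at most $\alpha T\sum_S\kappa_Sc(S)$, as required.

*Situations without returns.* If holding costs are zero, the authority makes the same acceptance decisions and keeps any excess. It adds a unit whenever $X_p$ rises and there is room. Its stock stays at least $X$, so these decisions are feasible and have the same cost.

If instead the scheme has the additional property, a rejected multi-part failure leaves every $y_p-e_p$ unchanged. The coalitions make no returns either. So the authority can hold exactly $X$ without returns. □

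### Proof of Lemma 5

Give each multi-part kit $K$ a *phase* $\phi_K$. Initially, the phases are independent and uniform on $[0,1/\Delta)$. Let $e_p$ be the sum of the phases of the multi-part kits that contain $p$, so that $0\le e_p<1$. If there is no such kit, let $e_p$ be uniform on $[0,1)$ and constant in time.

At a multi-part failure with kit $K$ and rejection share $r$, act as follows.

- If $r>1/\Delta$, reject and leave $\phi_K$ unchanged.
- If $r\le1/\Delta$ and $\phi_K+r<1/\Delta$, accept and add $r$ to $\phi_K$.
- Otherwise, reject and add $r-1/\Delta$ to $\phi_K$.

In the last case, the debts in the kit fall by $1/\Delta-r\le1-r$. So (a) holds.

Given $\mathcal F$, each update is a fixed rotation of a circle of length $1/\Delta$. The phases therefore remain independent and uniform, and the rejection probability is $\min\{1,\Delta r\}$. A sum of independent variables has density at most $\Delta$ if one of them does. So (b) holds with $\alpha=\Delta$.

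For $\Delta=1$, the first case never occurs, and each rejection lowers the debts in the kit by exactly $1-r$. □

### Proof of Lemma 6

Put $\gamma=2\ln(k+1)$, so that $\exp(-\gamma/2)=1/(k+1)$. Draw each initial debt from the density

$$
g(z)=\frac{k+1}{k}\,\gamma\exp(-\gamma z),\qquad0\le z<\tfrac12.
$$

Consider a multi-part failure with kit $K$ and rejection share $r$. If $r>1/2$, reject it and leave the debts unchanged.

If $r\le1/2$, run the following experiment for $r$ units of artificial time.

- The debts of all types in $K$ grow at unit speed.
- At the points of a fresh Poisson process of rate $\gamma$, all these debts are reset to zero.
- A debt that reaches $1/2$ is reset to zero on its own.

Keep the resulting debts, and accept exactly when no reset occurred.

Debts stay in $[0,1/2)$, and acceptance raises those in the kit by exactly $r$. An experiment lowers a debt by less than $1/2\le1-r$. So (a) holds.

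For (b), condition on $\mathcal F$. In artificial time, a single debt is the age of a renewal process with lifetime $\min\{E,1/2\}$, where $E$ is exponential with rate $\gamma$. The stationary age density of a renewal process is the survival function divided by the mean lifetime (Asmussen, 2003, Chapter V). Here the mean lifetime is $k/((k+1)\gamma)$, so this density is $g$. Each debt therefore always has density $g\le2\gamma$.

For each debt, renewals occur at rate $(k+1)\gamma/k$, and a share $1/(k+1)$ of them come from reaching $1/2$. So a given debt reaches $1/2$ during an experiment with probability at most $\gamma r/k$. A union bound gives

$$
\Pr(\text{rejection}\mid\mathcal F)\le\gamma r+|K|\,\frac{\gamma r}{k}\le2\gamma r.
$$

For $r>1/2$, the rejection probability is $1\le2\gamma r$. So (b) holds with $\alpha=2\gamma$. □

### Proof of Lemma 7

Consider an optimal stationary policy in steady state. Define a potential

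$$
G(x)=\begin{cases}x_b&\text{if }x_a=0,\\ 0,\ 1,\ 3/2&\text{if }x_a=1\text{ and }x_q=0,1,2,\text{ respectively.}\end{cases}
$$

Then $0\le G\le900$.

Treat each returned part as a separate move, and call a move a *switch* if it changes $x_a$. Every accepted $L$-failure is a switch. The stock $x_a$ rises at rate at most $\delta$ and falls equally often. Switches therefore contribute at most $1800\delta$ to the expected rate of change of $G$. Returns that are not switches do not raise $G$.

The only other moves that change $G$ are accepted $K$-failures and repairs of $b$ and $q$. Let $D(x)$ be their contribution to the rate of change of $G$ in state $x$. The total expected rate of change is zero, so $\mathbb E[D]\ge-1800\delta$.

Let $f_K,f_L\in[0,1]$ be the fractions of the $K$- and $L$-failure rates that are accepted in state $x$. Savings accrue at rate

$$
A(x)=30f_K+15f_L-14x_a.
$$

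Here $f_L=0$ if $x_a=0$, and $f_K=f_L=0$ if $x_q=0$. The repair rates of $b$ and $q$ are 16 and 30. This gives the following bounds.

| State | Upper bound on $A+D$ |
|---|---|
| $x_a=0$ | $30f_K-30f_K+16=16$ |
| $x_a=1,\ x_q=0$ | $-14+30=16$ |
| $x_a=1,\ x_q=1$ | $(30f_K+1)-30f_K+15=16$ |
| $x_a=1,\ x_q=2$ | $(30f_K+1)-15f_K\le16$ |

Hence $v(N)=\mathbb E[A]\le16-\mathbb E[D]\le16+1800\delta$. □

### Proof of Lemma 8

We use Lemma 9, stated at the end of this appendix, on a Markov chain $\mathcal M(\beta,s,j,B)$. In each application below, $\beta\le sj/(j+1)$, $\beta\le16$, $s\le30$ and $B\ge799$. The throughput is then at least $\beta-136/1596>\beta-0.1$.

We give a policy without returns for each coalition and consider it in steady state. Every policy repairs auxiliary types whenever there is room. An auxiliary type is issued at rate at most 31. When it is out of stock, it is repaired at rate at least $1/\delta$. It is therefore out of stock with probability at most $31\delta$.

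*Coalitions $N\setminus\{i\}$ with $i\ne3$.* Never stock $a$, and reject all $L$-failures. Accept $K$-failures, and repair $b$ and $q$, whenever possible.

The law of $(x_b,x_q)$ satisfies the balance equations of $\mathcal M(\beta,s,j,800)$ up to errors $O(\delta)$, with the parameters in the table below. That chain is finite and has a unique stationary law, so the law of $(x_b,x_q)$ converges to it as $\delta\to0$. The savings converge to its throughput.

| DoD removed | $\beta$ | $s$ | $j$ | Limiting savings at least |
|---|---|---|---|---|
| 1 or 2 | 15 | 30 | 1 | 14.9 |
| one of 4, …, 8 | 16 | 24 | 2 | 15.9 |
| 9 | 16 | 30 | 2 | 15.9 |

*Coalition $N\setminus\{3\}$.* Repair all types and accept $L$-failures whenever possible. Accept a $K$-failure exactly when the kit is in stock, $x_b\ge2$ and $x_q=2$.

By the same argument, the law of $(x_b,x_q)$ converges to the stationary law of the chain without $L$-failures and auxiliary shortages. In that chain, the states with $x_b=0$ or $x_q=0$ are transient. On the other states, $(x_b-1,x_q-1)$ evolves as $\mathcal M(2,30,1,799)$. So $K$-failures contribute savings of at least 1.9 in the limit.

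Flow balance for type $a$ gives $\delta\Pr(x_a=0)\le\delta^2$. Thus all types in $L$ are in stock with probability tending to one. Net of holding costs, $L$-failures contribute $15-14=1$ in the limit.

Adding the nine bounds gives $2(14.9)+6(15.9)+2.9=128.1$. □

**Lemma 9.** Let $j\in\{1,2\}$, $B\ge2$ and $0<\beta\le sj/(j+1)$. Let $\mathcal M(\beta,s,j,B)$ be the chain on pairs $(x_b,x_q)\in\{0,\dots,B\}\times\{0,\dots,j\}$ with these transitions:

- $x_b$ rises by one at rate $\beta$ if $x_b<B$;
- $x_q$ rises by one at rate $s$ if $x_q<j$;
- both fall by one at rate $s$ if both are positive.

This chain has a unique stationary law. Its *throughput*, the steady-state rate of the third transition, is at least

$$
\beta-\frac{\beta+4s}{2(B-1)}.
$$

### Proof of Lemma 9

State $(B,j)$ can be reached from every state, so the stationary law is unique. By flow balance, the throughput equals $\beta-\beta\Pr(x_b=B)$.

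Define $w(0)=0$ and $w(z+1)=w(z)+(j-z)/(j+1)$ for $0\le z<j$. Since $j\le2$, we have $0\le w\le1$. Put $Z=x_b-w(x_q)$. The three transitions change $Z$ by

$$
1,\qquad-\frac{j-x_q}{j+1},\qquad-\frac{x_q}{j+1},
$$

respectively. Let $D$ be the drift of $Z$.

If $x_b\ge1$, then $Z\ge0$ and

$$
D=\beta\,\mathbf 1\{x_b<B\}-\frac{sj}{j+1}\le-\beta\,\mathbf 1\{x_b=B\}.
$$

If $x_b=B$, then also $Z\ge B-1$. If $x_b=0$, then $-1\le Z\le0$ and $D\ge-s$, so $ZD\le s$.

All jumps of $Z$ have size at most one, and their total rate is at most $\beta+2s$. In steady state, the expected drift of $Z^2$ is zero. Hence

$$
0\le2\,\mathbb E[ZD]+\beta+2s\le-2(B-1)\,\beta\Pr(x_b=B)+\beta+4s.
$$

Rearranging gives the claim. □
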